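\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\ca}{\mathcal A}
\newcommand{\cf}{\mathcal F}
\newcommand{\ch}{\mathcal H}
\newcommand{\cl}{\mathcal L}
\newcommand{\cm}{\mathcal M}
\newcommand{\cs}{\mathcal S}
\newcommand{\bb}{\mathbf B}
\newcommand{\bx}{\mathbf X}
\newcommand{\mm}{\mathfrak m}
\newcommand{\al}{\alpha}
\newcommand{\der}{\delta}
\newcommand{\si}{\sigma}
\newcommand{\vp}{\varphi}
\newcommand{\dd}{\mathrm d}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
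\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Hermitian fractional Brownian motion with $H\le 1/4$]{Dimension-free renormalization and free limit for the Hermitian fractional Brownian motion with $H\le\frac14$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Hermitian fractional Brownian motion; product L\'evy area; variance blow-up; strong convergence; non-commutative stochastic calculus}
\subjclass[2010]{15B52, 60G22, 60H05, 46L54}

\begin{abstract}
We study integrals and differential equations driven by the dyadic linear interpolations of the $(d\times d)$ Hermitian fractional Brownian motion with Hurst index $H\le\frac14$, the range in which the L\'evy area diverges.

For systems with bounded smooth coefficients of Fourier type, and with the noise multiplied by an explicit vanishing factor, we couple the solution with a matrix diffusion. The error is bounded in operator norm, with a rate and a constant that do not depend on $d$. We prove a similar result for renormalized integrals with polynomial integrands.

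When the mesh tends to $0$ and $d$ tends to infinity, at any relative speed and for strongly convergent initial data, these objects converge strongly. The limits are driven by a family of free Brownian motions indexed by the elements of the algebra in which the family itself lives. The non-commutative fractional Brownian motion leads to the same limits. For a single matrix and a real symbol, the limiting dynamics is isospectral.
\end{abstract}

\maketitle

\section{Introduction}

Let $\ch_d$ be the space of $(d\times d)$ Hermitian matrices with scalar product $\langle A,B\rangle=d\Tr(AB)$, and let $(e_i)_{i\le d^2}$ be an orthonormal basis. The \emph{Hermitian fractional Brownian motion} (HfBm) is the process
\[
X^{(d)}_t=\sum_i x^i_t\,e_i ,
\]
where the $x^i$ are independent standard fractional Brownian motions of Hurst index $H$. As $d\to\infty$, it converges to the \emph{non-commutative fractional Brownian motion} $X^{(\infty)}$ of Nourdin and Taqqu \cite{NT}, the centered semicircular process with the same time covariance. For $1\le d\le\infty$, we write $X^{(d,n)}$ for the linear interpolation of $X^{(d)}$ along the grid $2^{-n}\mathbb N$.

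Deya \cite{D} interpreted $\int P(X^{(d)})\dd X^{(d)}Q(X^{(d)})$ for $H>\frac13$ by means of the \emph{product L\'evy area} $U\mapsto\int_s^t(X_u-X_s)\,U\,\dd X_u$ of Deya and Schott \cite{DS1}. For $H\ge\frac12$ he proved that it converges to the corresponding integral against $X^{(\infty)}$. When $H\le\frac14$, both sides of such a statement are missing: the area of $X^{(d,n)}$ diverges for $2\le d<\infty$ \cite{CQ} and for $d=\infty$ \cite[Proposition 2.11]{DS2}. It is the variance that diverges, so the additive counterterms of the non-commutative regularity structures of \cite{CHP} do not remove the problem.

The purpose of this paper is to find what replaces the matrix calculus, and its large-$d$ limit, in this range. We fix $H\in(0,\frac14]$ throughout, and set for $n\ge2$
\begin{equation}\label{alpha}
\al_n=\begin{cases}2^{-n(\frac14-H)}&\text{if }H<\frac14,\\ (n\log2)^{-\frac14}&\text{if }H=\frac14,\end{cases}
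\qquad
\si^2=\begin{cases}\frac18\sum_{l\ge1}\big((l+1)^{2H}-(l-1)^{2H}\big)^2&\text{if }H<\frac14,\\ \frac18&\text{if }H=\frac14.\end{cases}
\end{equation}
On the time interval $[0,1]$, we consider the equations
\begin{equation}\label{ode}
\dd Y^{(d,n)}_t=\al_n\,V\big(Y^{(d,n)}_t\big)\big[\dd X^{(d,n)}_t\big],\qquad Y^{(d,n)}_0=y^{(d)},
\end{equation}
and, for polynomials $P,Q$, the integrals
\begin{equation}\label{int}
I^{(d,n)}_t=\al_n^2\int_0^tP\big(X^{(d,n)}_u\big)\,\dd X^{(d,n)}_u\,Q\big(X^{(d,n)}_u\big).
\end{equation}
The unknown in \eqref{ode} is a tuple of self-adjoint elements, and $V$ belongs to the Fourier class of Definition \ref{def:form}. A typical example is $V(y)[\xi]=f(y)\xi g(y)+\bar g(y)\xi\bar f(y)$ with Schwartz functions $f,g$. Our results fall into two groups.

\medskip
\noindent$(i)$ \emph{Approximation uniformly in the dimension.} The renormalized product L\'evy area behaves as a Brownian motion $U\mapsto\bb^{(d)}_t[U]$ with values in the linear maps on matrices. We couple $Y^{(d,n)}$ with a diffusion driven by $\bb^{(d)}$, with an error of order at most $\al_n^{1/6}$ in operator norm, uniformly in $d$ and in the initial condition (Theorem \ref{thm:eq}). In the same sense, and with error $\al_n^{H/4}$, the integral $I^{(d,n)}$ is close to
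\begin{equation}\label{limint}
I^{(d)}_t=\int_0^t\big[\id\times\dd\bb^{(d)}_u\times\id\big]\big(\partial P(X^{(d)}_u)\otimes Q(X^{(d)}_u)-P(X^{(d)}_u)\otimes\partial Q(X^{(d)}_u)\big),
\end{equation}
where $\bb^{(d)}$ is independent of $X^{(d)}$ (Theorem \ref{thm:int}). Here $\partial X^k=\sum_{j<k}X^j\otimes X^{k-1-j}$ and $[\id\times\bb\times\id](A\otimes U\otimes C)=A\,\bb[U]\,C$. The It\^o--Stratonovich correction of \cite{D} has the same shape, with the trace in place of $\bb$ and a sum in place of the difference.

\medskip
\noindent$(ii)$ \emph{The large-$d$ limit.} In the limit, $\bb[U]$ becomes a multiple of a free Brownian motion for each self-adjoint $U$, and orthogonal insertions $U$ produce freely independent noises. If the initial data converge strongly, that is, in moments and in norm, then \eqref{ode} and \eqref{int} converge strongly to the objects driven by this noise, whatever the relative speed of $d$ and $n$. The same holds at $d=\infty$ as $n\to\infty$ (Theorem \ref{thm:free}). For one matrix, the limiting spectral measure solves a closed equation with a cubic nonlinearity. If the symbol of $V$ is real, as in the example above with real $f,g$, the eigenvalues freeze and only the eigenvectors can move (Proposition \ref{prop:spec}).

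\medskip
The closest earlier result is due to Hairer \cite{H}. In a \emph{fixed} finite dimension, he showed that an equation driven by a mollified fractional Brownian motion, rescaled as in \eqref{ode}, converges in law to a diffusion along the Lie brackets of its vector fields. The normalization and the form of the finite-dimensional limit come from his theorem, which was preceded by Unterberger's central limit theorem for the area \cite{U}. See also \cite{N} for integrals at $H=\frac14$. These results give no control as the number $d^2$ of noises grows. What is added here is the quantitative dimension-free coupling and the non-commutative limit. For the large-$d$ limit of matrix equations driven by Brownian motion, see for instance \cite{BCC,MA}.

Several tools are adapted from elsewhere. We split the fractional noise into a smooth part that depends on the past and an independent part, as in \cite{HL}, and we use a dyadic form of L\^e's stochastic sewing argument \cite{L}. The remainder estimate follows Davie \cite{Da}. The moment comparison of Lemma \ref{lem:chaos} is in the spirit of \cite{HT}, and conditional Gaussianity of the area was used for simulation by Wiktorsson \cite{W}.

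Section \ref{sec:finite} treats finite $d$, and Section \ref{sec:free} the passage to $d=\infty$. We write $\der g_{st}=g_t-g_s$ and $\tr=\frac1d\Tr$. The symbol $\|\cdot\|$ denotes the operator norm, maximized over the components for a tuple.

\section{Renormalized integration with respect to HfBm}\label{sec:finite}

In this section $d$ is finite. We often drop it from the notation, and we write $\al=\al_n$. A GUE matrix is a standard Gaussian vector of $\ch_d$. We shall use the identities
\begin{equation}\label{magic}
\sum_ie_iAe_i=\tr(A)\,1,\qquad\sum_i\tr(e_iA)\,e_i=d^{-2}A .
\end{equation}

\subsection{Setting and statements}

Fix $m\ge1$. A \emph{word} in $y=(y^1,\dots,y^m)$ is an expression $u(y)=e^{\imath\theta_1y^{j_1}}\cdots e^{\imath\theta_ly^{j_l}}$ with real $\theta_i$. Its size is $|u|=\sum|\theta_i|$. On self-adjoint tuples, $u(y)$ is unitary and $\|u(y)-u(y')\|\le|u|\,\|y-y'\|$.

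\begin{definition}\label{def:form}
An \emph{admissible $k$-form} is an expression
\[
A(y)[\xi_1,\dots,\xi_k]=\sum_{\pi\in\mathfrak S_k}\int u_0(y)\,\xi_{\pi(1)}\,u_1(y)\cdots\xi_{\pi(k)}\,u_k(y)\;\nu_\pi(\dd u_0,\dots,\dd u_k),
\]
where each $\nu_\pi$ is a complex measure on tuples of words of bounded length, and the sizes $|u_j|$ have finite moments of all orders under $|\nu_\pi|$. An \emph{admissible vector field} $V$ is an $m$-tuple of admissible $1$-forms, each equal to its formal adjoint.
\end{definition}

Multilinear maps are extended linearly to tensors. By Duhamel's formula, the derivative in $y$ of an admissible $k$-form is an admissible $(k+1)$-form. Substituting an admissible form for one of the $\xi_j$ also preserves admissibility. Let $\cl_\xi$ denote differentiation along $y\mapsto V(y)[\xi]$, and set
\[
\cl_{\xi_1\otimes\dots\otimes\xi_k}=\cl_{\xi_1}\cdots\cl_{\xi_k},\qquad V_k(y)[T]=(\cl_T\,\mathrm{id})(y)\quad\text{for }T\in\ch_d^{\otimes k}.
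\]
The components of $V_k$ are thus admissible $k$-forms.

Let $(\beta^{ij})_{i<j}$ be independent standard Brownian motions, extended by $\beta^{ji}=-\beta^{ij}$, and put
\[
\bb_t=\si\sum_{i,j}\beta^{ij}_t\,e_i\otimes e_j,\qquad\bb_t[U]=\si\sum_{i,j}\beta^{ij}_t\,e_iUe_j .
\]
Since $\cl_{\bb_t}=\si\sum_{i<j}\beta_t^{ij}[\cl_{e_i},\cl_{e_j}]$ is a first-order operator, the Stratonovich equation $\dd Z=V_2(Z)[\circ\dd\bb]$ has the It\^o form
\begin{equation}\label{sde}
\dd Z^{(d)}_t=V_2(Z^{(d)}_t)[\dd\bb_t]+b_d(Z^{(d)}_t)\,\dd t,\qquad b_d(y)=\tfrac12V_4(y)\big[\E\,\bb_1\otimes\bb_1\big].
\end{equation}

\begin{theorem}\label{thm:eq}
Let $0<H\le\frac14$ and let $V$ be an admissible vector field. For all $d\ge1$, $n\ge2$ and $y^{(d)}\in\ch_d^m$, the solutions of \eqref{ode} and \eqref{sde} started at $y^{(d)}$ can be realized on one probability space so that, for every $1\le p<\infty$,
\[
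\E\Big[\sup_{t\le1}\big\|Y^{(d,n)}_t-Z^{(d)}_t\big\|^p\Big]^{1/p}\le C\,\al_n^{1/6},
\]
where $C$ depends only on $p$, $H$ and $V$.
\end{theorem}

\begin{theorem}\label{thm:int}
Let $0<H\le\frac14$ and let $P,Q$ be polynomials. For all $d\ge1$ and $n\ge2$, the process $X^{(d)}$ can be realized together with a copy $(X',I')$ of the pair $(X^{(d)},I^{(d)})$ in \eqref{limint} so that, for every $1\le p<\infty$,
\[
\E\Big[\sup_{t\le1}\big(\|X^{(d)}_t-X'_t\|+\|I^{(d,n)}_t-I'_t\|\big)^p\Big]^{1/p}\le C\,\al_n^{H/4},
\]
where $C$ depends only on $p$, $H$, $P$ and $Q$.
\end{theorem}

From now on, $A=O(a)$ means that $(\E\|A\|^p)^{1/p}\le C_p\,a$ for every finite $p$. Constants may depend on $H$, on the coefficients and on the orders of the tensors involved. They never depend on $d$, on $n$, on the time interval or on the initial condition. By taking $p$ large, one sees that the maximum of $N$ variables that are uniformly $O(a)$ is $O(N^\varepsilon a)$ for every $\varepsilon>0$.

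\subsection{Two operator-norm inequalities}

Extend the Euclidean norm of $\ch_d$ to all complex matrices by $|A|^2=d\Tr(A^*A)$. For a linear map $\Phi$ between Euclidean spaces, $\|\Phi\|_*$ denotes its norm. Thus $\|\xi\mapsto A\xi C\|_*\le\|A\|\|C\|$. For scalars $c^{ij}$, the map $U\mapsto\sum c^{ij}e_iUe_j$ has Hilbert--Schmidt norm $d^{-1}(\sum|c^{ij}|^2)^{1/2}$, and $|U|\le d\|U\|$. Hence
\begin{equation}\label{bnorm}
\Big|A\Big(\sum_{i,j}c^{ij}e_iUe_j\Big)C\Big|\le\|A\|\|U\|\|C\|\Big(\sum_{i,j}|c^{ij}|^2\Big)^{1/2}.
\end{equation}
The first inequality is a matrix counterpart of \cite[Theorem 3.2.1]{BS}.

\begin{lemma}\label{lem:bg}
Let $w$ be a standard Brownian motion in a Euclidean space $E$, and let $\Phi$ be a predictable process of linear maps $E\to\C^{d\times d}$. For $2\le p<\infty$,
\[
\E\Big[\sup_{t\le1}\Big\|\int_0^t\Phi_r[\dd w_r]\Big\|^p\Big]^{1/p}\le C_p\Big(\int_0^1\E\big[\|\Phi_r\|_*^p\big]^{2/p}\dd r\Big)^{1/2}.
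\]
Moreover, a GUE matrix $\Gamma$ satisfies $(\E\|\Gamma\|^p)^{1/p}\le C(1+\sqrt{p/d})$ with an absolute constant $C$.
\end{lemma}

\begin{proof}
Denote the integral by $M_t$, and put $\overline M=\sup_t\|M_t\|$ and $A^2=\int_0^1\|\Phi_r\|_*^2\dd r$. Suppose first that $A\le a$. For unit vectors $v,v'\in\C^d$, the martingale $\mathrm{Re}(v'^*M_tv)$ has bracket at most $a^2/d$. The unit sphere has a $\frac14$-net with at most $9^{2d}$ points. The exponential martingale inequality therefore gives
\[
\Pb(\overline M>2ax)\le9^{4d}e^{-dx^2/2}\le e^{-dx^2/4}\qquad(x\ge6).
\]
This proves the bound on $\Gamma$. In general, apply the estimate conditionally, between the first time $\|M\|$ exceeds $\lambda$ and the first time $\int_0^t\|\Phi_r\|_*^2\dd r$ exceeds $\varepsilon^2\lambda^2$. For $\varepsilon\le\frac1{12}$ we get
\[
\Pb(\overline M>2\lambda,\ A\le\varepsilon\lambda)\le e^{-1/(16\varepsilon^2)}\,\Pb(\overline M>\lambda).
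\]
This good-$\lambda$ inequality yields $\E\overline M^p\le C_p\E A^p$, and Minkowski's inequality concludes.
\end{proof}

Let $W$ be a two-sided standard Brownian motion in $\ch_d$, and let $(\cf_t)$ be the filtration of its increments. Given an interval $[s,t]$, we write $\cm(a)$ for any It\^o integral $\int_s^t\Phi_r[\dd W_r]$ such that $\int_s^t\E[\|\Phi_r\|_*^p]^{2/p}\dd r\le C_pa^2$ for all $p$. By Lemma \ref{lem:bg}, if $M_1,\dots,M_N$ are of type $\cm(a)$ on consecutive intervals, then
\begin{equation}\label{mart}
\max_{l\le N}\|M_1+\dots+M_l\|=O(a\sqrt N).
\end{equation}

A \emph{monomial of order $k$} is a map $\mm[\xi_1,\dots,\xi_k]=U_0\xi_{\pi(1)}U_1\cdots\xi_{\pi(k)}U_k$ with $\pi\in\mathfrak S_k$ and $\|U_j\|\le1$. For $K$ in the algebraic tensor power $L^2(\R;\R)^{\otimes k}$, with Hilbert norm $|K|$, define $W(K)\in\ch_d^{\otimes k}$ by linear extension of
\[
W(f_1\otimes\dots\otimes f_k)=\Big(\int f_1\dd W\Big)\otimes\dots\otimes\Big(\int f_k\dd W\Big).
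\]
Let $W^\diamond(K)$ be its projection on the $k$-th Wiener chaos. Define $w(K)$ in the same way from a Brownian motion $w$ in $\R^\ell$, where $\ell\ge k$ is fixed independently of $d$. The next lemma reduces matrix estimates to estimates in $\R^\ell$.

\begin{lemma}\label{lem:chaos}
Let $\mm$ be a deterministic monomial.

\noindent$(i)$ If $\mm$ has order $k+1$, then $\big\|\xi\mapsto\mm[W^\diamond(K)\otimes\xi]\big\|_*=O(|K|)$.

\noindent$(ii)$ If $\mm$ has order $k$ and $K$ is supported in $[s,t]^k$, then
\[
\mm[W(K)]=\mm[\E W(K)]+\cm\big(\|w(K)\|_{L^2}\big),\qquad\big\|\mm[\E W(K)]\big\|\le C\,|\E w(K)| .
\]
\end{lemma}

\begin{proof}
$(i)$ Write $W=k^{-1/2}(W^1+\dots+W^k)$ with independent copies $W^j$. Let $T$ be the map obtained by using $W^j$ in the $j$-th slot of $K$. Then $k^{k/2}\E[T|W]$ is the map to be estimated, so by Jensen's inequality it suffices to bound $T$.

The trace of $\xi\mapsto A\xi C$ is $\Tr A\Tr C$. Hence Wick's formula expresses $\E\,\mathrm{Trace}\,(T^*T)^q$ as a sum over pairings, each term being a product of two factors. The first factor is a full contraction of $2q$ copies of $K$. No copy is contracted with itself, because its slots carry independent noises. By repeated Cauchy--Schwarz, this factor is at most $|K|^{2q}$ in modulus. The second factor is $d^{-kq}$ times a product of traces of products of the $U_j,U_j^*$. Its modulus is at most its value when every $U_j$ equals $1$.

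Let $T_0$ be the map $\xi\mapsto\mm[\Gamma_1,\dots,\Gamma_k,\xi]$ with every $U_j=1$ and with independent GUE matrices $\Gamma_j$. We have shown that
\[
\E\|T\|_*^{2q}\le|K|^{2q}\,\E\,\mathrm{Trace}\,(T_0^*T_0)^q\le|K|^{2q}\,d^2\,\big(\E\|\Gamma\|^{2q}\big)^k .
\]
Take $q=\lceil p\rceil+d$ and use Lemma \ref{lem:bg}.

$(ii)$ Expand $W(K)$ into Wick products. A partial pairing $\varpi$ of the $k$ slots contributes the contracted kernel $K_\varpi$, of order $k'=k-2|\varpi|$, together with a factor $\sum_ie_i\otimes e_i=\E\,\Gamma\otimes\Gamma$ for each pair. Absorb these auxiliary GUE matrices into the $U_j$. The contribution of $\varpi$ is then an average of terms $\mm'[W^\diamond(K_\varpi)]$, where $\mm'$ is a monomial, with total weight at most $(\E\|\Gamma\|^2)^{|\varpi|}$.

Consider a coordinate of $w(K)$ whose indices agree exactly on the pairs of $\varpi$. If $k'=0$, its mean is $K_\varpi$, which gives the bound on $\mm[\E W(K)]$. In general, its conditional expectation given the components of $w$ in the unpaired slots has $L^2$ norm $|K_\varpi|$. So $|K_\varpi|\le\|w(K)\|_{L^2}$.

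For $k'\ge1$, let $K_{j,r}$ be $K_\varpi$ with the $j$-th variable set to $r$ and the others restricted to $[s,r]$. Then $W^\diamond(K_\varpi)=\sum_j\int_s^tW^\diamond(K_{j,r})\otimes_j\dd W_r$, where $\otimes_j$ places $\dd W_r$ in slot $j$. Since $\int|K_{j,r}|^2\dd r\le|K_\varpi|^2$, the claim follows from $(i)$.
\end{proof}

By conditioning, $(ii)$ also holds for $\cf_s$-measurable monomials. Insertions $U_j$ whose norms are random are handled by normalizing them and using H\"older's inequality.

\subsection{Iterated integrals}

We use the Mandelbrot--Van Ness representation
\[
X_t=c_H\int\big((t-r)_+^{H-\frac12}-(-r)_+^{H-\frac12}\big)\dd W_r .
\]
For $t\ge s$, split $\der X_{st}=\bar X^s_t+\tilde X^s_t$, where $\tilde X^s_t=c_H\int_s^t(t-r)^{H-\frac12}\dd W_r$. The path $\tilde X^s$ is independent of $\cf_s$. The path $\bar X^s$ is $\cf_s$-measurable, and its derivative at time $t$ is a constant times $(t-s)^{H-1}$ times a GUE matrix. A superscript $n$ denotes linear interpolation. Interpolation averages the derivative over each cell, so for grid points $s<t$,
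\begin{equation}\label{bv}
\int_s^t\E\big[\|\partial_r\bar X^{s,n}_r\|^p\big]^{1/p}\dd r\le C_p(t-s)^H .
\end{equation}
Lower-case letters $x,\bar x,\tilde x$ denote the same objects built from $w$. They also satisfy \eqref{bv}.

For a Lipschitz path $z$, put
\[
S^k_{uv}(z)=\int_{u<r_1<\dots<r_k<v}\dd z_{r_1}\otimes\dots\otimes\dd z_{r_k},\qquad J^k_{uv}(z)=\int_u^v(\der z_{ur})^{\otimes(k-1)}\otimes\dd z_r .
\]
Let $\Lambda^k$ be the component of degree $k$ of $\log(1+\sum_{k\ge1}S^k)$. It is a Lie element, and $\Lambda^2$ is the antisymmetric part of $S^2$. For a kernel $K$ of order $2$, we write $|K|_\op$ for its norm as an operator on $L^2(\R)$.

\begin{lemma}\label{lem:area}
Let $s<t$ be grid points of $[0,1]$ and $h=t-s$. Write $\Lambda^2_{st}(\al x^n)=w(K^0)$. Then
\[
|K^0|^2\le Ch,\qquad\big||K^0|^2-\si^2h\big|\le C\al^4,\qquad|K^0|_\op\le C\al^2 .
\]
\end{lemma}

\begin{proof}
Rescale the grid to the integers, so that there are $L=2^nh$ cells with increments $\eta_k=x_k-x_{k-1}$. The area is $\sum\mathsf E_{ij}\,\eta_i\otimes\eta_j$ with $\mathsf E_{ij}=\frac12\mathrm{sgn}(j-i)$. Let $\mathsf C$ be the covariance matrix of one component of $(\eta_k)$. Up to an isometry, $K^0=\al^22^{-2nH}\mathsf C^{1/2}\mathsf E\,\mathsf C^{1/2}$. The antisymmetric matrix $\mathsf C^{1/2}\mathsf E\,\mathsf C^{1/2}$ has the same eigenvalues as $\mathsf M=\mathsf E^T\mathsf C$. Its squared Hilbert--Schmidt norm is thus $-\Tr\mathsf M^2$, and its operator norm is the spectral radius of $\mathsf M$.

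Set $\psi(l)=\frac12(|l+1|^{2H}-|l|^{2H})$, so that $|\psi(l)|\le C(1+|l|)^{2H-1}$. For one component of $x$,
\[
\mathsf M_{jk}=\tfrac12\E\big[(x_{j-1}+x_j-x_0-x_L)\eta_k\big]=g(j-k)-\epsilon_k,
\]
where $g(l)=\frac14(|l+1|^{2H}-|l-1|^{2H})$ is odd and $\epsilon_k=\frac12(\psi(-k)+\psi(L-k))$. Both $\sum_{|l|<L}|g(l)|$ and $\sum_k|\epsilon_k|$ are at most $CL^{2H}$. The row sums of $|\mathsf M|$, and hence the spectral radius, are therefore at most $CL^{2H}$. Furthermore,
\[
-\Tr\mathsf M^2=\sum_{|l|<L}(L-|l|)\,g(l)^2+O(L^{4H})=\begin{cases}\si^2L+O(L^{4H})&\text{if }H<\frac14,\\ \si^2L\log L+O(L)&\text{if }H=\frac14.\end{cases}
\]
The three bounds follow from \eqref{alpha} and $h|\log h|\le1$.
\end{proof}

In what follows, a \emph{dyadic interval} is an interval $[s,t]=[ih,(i+1)h]\subset[0,1]$ with $h=2^{-j}$ and $0\le j\le n$. For such $h$,
\begin{equation}\label{small}
\al h^H\le\min(\al,h^{1/4}).
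\end{equation}
Set
\[
\omega_0=1,\quad\omega_1=h^H,\quad\omega_2=\al^{-2}h^{1/2},\quad\omega_3=\omega_1\omega_2,\quad\omega_4=\omega_2^2 .
\]
By \eqref{small}, $\omega_j\omega_k\le\omega_{j+k}$ whenever $j+k\le4$.

\begin{lemma}\label{lem:scalar}
Let $[s,t]$ be dyadic of length $h$, let $[u,v]\subset[s,t]$, and let $z$ be $x^n$ or $\tilde x^{s,n}$.

\noindent$(i)$ For $1\le k\le4$, $S^k_{uv}(z)=O(\omega_k)$ and $S^k_{uv}(x^n)-S^k_{uv}(\tilde x^{s,n})=O(h^H\omega_{k-1})$. Moreover,
\begin{equation}\label{mean4}
\E S^4_{uv}(z)=\tfrac12\E\big[\Lambda^2_{uv}(z)\otimes\Lambda^2_{uv}(z)\big]+O(h^H\omega_3).
\end{equation}
$(ii)$ For $k\ge2$, $J^k_{uv}(z)=O(h^{(k-2)H}\omega_2)$ and $\E J^k_{uv}(z)=O(h^{kH})$.
\end{lemma}

\begin{proof}
We argue by induction on $k$. For $z=x^n$, the case $k=1$ is clear. The case $k=2$ follows from Lemma \ref{lem:area}, with Chen's identity for the two incomplete cells.

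\emph{Translation.} Let $g=-\bar x^{s,n}$. The difference $S^k(x^n+g)-S^k(x^n)$ is a sum of terms in which $j\ge1$ integrators are $\dd g$. Once these $j$ times are fixed, the remaining variables integrate to a tensor product of iterated integrals of $x^n$ over subintervals, of total order $k-j$. By \eqref{bv} and the bounds at lower orders, the term is $O(h^{jH}\omega_{k-j})=O(h^H\omega_{k-1})$.

For $J^k$ with $k\ge3$, the terms with integrator $\dd g$ are $O(h^{kH})$. In a term with integrator $\dd x^n$ and $j\ge1$ factors $\der g_{ur}$, write each factor as an integral and exchange the integrations. If $r'$ is the largest of the $j$ new times, the inner integral is $J^{k-j}_{uv}(x^n)-J^{k-j}_{ur'}(x^n)$. Thus $J^k(x^n+g)-J^k(x^n)=O(h^{(k-2)H}\omega_2)$, again using lower orders only.

\emph{Means.} By symmetry, $\E S^3=0$. By Wick's formula, the coordinates of $\E\Lambda^4$ are a linear combination of $\delta_{i_1i_2}\delta_{i_3i_4}$, $\delta_{i_1i_3}\delta_{i_2i_4}$ and $\delta_{i_1i_4}\delta_{i_2i_3}$. These are invariant when the order of the four indices is reversed, whereas a Lie element of degree $4$ changes sign. So $\E\Lambda^4=0$. Every term of $S^4-\Lambda^4-\frac12\Lambda^2\otimes\Lambda^2$ contains a factor $\Lambda^1$, and \eqref{mean4} follows.

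Let $\rho(r)$ be the variance of one component of $\der z_{ur}$. The covariance of this component with its time derivative is $\frac12\rho'(r)$. By Wick's formula, each coordinate of $\E J^k_{uv}(z)$ is a constant multiple of $\int_u^v\rho^{k/2-1}\dd\rho=O(h^{kH})$.

\emph{Fluctuations.} Let $k\ge3$, let $T$ be $S^k$ or $J^k$, and let $\omega(h)$ be the bound claimed for it. Let $a(h)$ be the supremum of $\|T_{uv}(x^n)-\E T_{uv}(x^n)\|_{L^2}$ over all subintervals of dyadic intervals of length $h$. Clearly $a(2^{-n})\le C2^{-nkH}\le C\omega(2^{-n})$.

A subinterval $[u,v]$ of a dyadic interval of length $2h$ either lies in one half or contains the midpoint $c$. In the second case, Chen's identity (the binomial formula for $J^k$) and the translation estimate give
\[
T_{uv}(x^n)=T_{uc}(x^n)+T_{cv}(\tilde x^{c,n})+O(\omega(h)).
\]
The first two terms are independent, and the second differs from $T_{cv}(x^n)$ by $O(\omega(h))$. Hence
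\[
a(2h)\le\sqrt2\,a(h)+C\omega(h).
\]
Since $\omega(2h)\ge2^{\frac12+H}\omega(h)$, this gives $a(h)\le C\omega(h)$. Hypercontractivity extends the bound to every $L^p$, and translation transfers it to $\tilde x^{s,n}$.
\end{proof}

For dyadic $[s,t]$, define $K_{st}$ by $\Lambda^2_{st}(\al\tilde x^{s,n})=w(K_{st})$. This kernel is antisymmetric, has finite rank and is supported in $[s,t]^2$. Lemma \ref{lem:scalar} gives $|K_{st}-K^0|\le C\al^2$. By Lemma \ref{lem:area},
\begin{equation}\label{kernel}
\big||K_{st}|-\si\sqrt h\big|\le C\al^2,\qquad|K_{st}|_\op\le C\al^2 .
\end{equation}
We now return to matrices, and write $\bx^k_{st}=S^k_{st}(\al X^{(d,n)})$.

\begin{proposition}\label{prop:iter}
Let $[s,t]$ be dyadic of length $h$, and let $\mm$ be an $\cf_s$-measurable monomial of the appropriate order. Then
\begin{equation}\label{rough}
\mm[\bx^k_{st}]=O(h^{k/4})\qquad(1\le k\le4),
\end{equation}
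and
\begin{equation}\label{levels}
\begin{aligned}
\mm[\bx^1_{st}]&=O(\al),&\qquad\mm[\bx^2_{st}]&=\mm[W(K_{st})]+O(\al),\\
\mm[\bx^3_{st}]&=O(\al),&\qquad\mm[\bx^4_{st}]&=\tfrac h2\,\mm[\E\,\bb_1\otimes\bb_1]+\cm(h)+O(\al).
\end{aligned}
\end{equation}
For every $k\ge3$,
\begin{equation}\label{higher}
\al^2\,\mm\big[J^k_{st}(X^{(d,n)})\big]=\cm(h^{\frac12+H})+O(\al^2h^H).
\end{equation}
\end{proposition}

\begin{proof}
Write $\dd X^{(d,n)}=\dd\tilde X^{s,n}+\dd\bar X^{s,n}$ and expand as in the translation step above. Consider a term with $j$ factors $\dd\bar X^{s,n}$, and fix their times. These factors are $\cf_s$-measurable, so they can be absorbed into the monomial. What remains is of the form $W(K)$, with $K$ supported in $[s,t]^{k-j}$, and $w(K)$ is the same expression in $\tilde x^{s,n}$. By Lemma \ref{lem:chaos}$(ii)$, Lemma \ref{lem:scalar} and \eqref{bv}, the term contributes $O(\al^kh^{jH}\omega_{k-j})$ to $\mm[\bx^k_{st}]$. By \eqref{small}, this is $O(h^{k/4})$. It is also $O(\al)$ if $j\ge1$ or if $k$ is odd.

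It remains to consider $j=0$ and $k=2,4$. For $k=2$, we have $S^2_{st}(\al\tilde X^{s,n})=W(K_{st})+\frac12(\al\tilde X^{s,n}_t)^{\otimes2}$. For $k=4$, Lemma \ref{lem:chaos}$(ii)$ gives a term $\cm(h)$ plus the mean. The mean tensor is a combination of the three complete pairings, with coefficients that do not depend on the dimension. By \eqref{mean4} and \eqref{kernel}, these coefficients agree up to $O(\al^2)$ with those of
\begin{equation}\label{EBB}
\tfrac h2\,\E\,\bb_1\otimes\bb_1=\tfrac{\si^2h}2\sum_{i,j}\big(e_i\otimes e_j\otimes e_i\otimes e_j-e_i\otimes e_j\otimes e_j\otimes e_i\big).
\end{equation}
A monomial evaluated on a pairing tensor has norm at most $(\E\|\Gamma\|^2)^2$. This proves \eqref{levels}.

For \eqref{higher}, the terms with integrator $\dd\bar X^{s,n}$, and those with only one factor $\tilde X^{s,n}$, are $O(h^{kH})$. Every other term is an integral, against $j\ge0$ factors $\dd\bar X^{s,n}$, of a monomial evaluated at $J^{k-j}_{st}(\tilde X^{s,n})-J^{k-j}_{sr'}(\tilde X^{s,n})$ with $k-j\ge2$. By the same two lemmas and the stochastic Fubini theorem, it equals $\cm(h^{(k-2)H}\omega_2)+O(h^{kH})$. Multiplying by $\al^2$ gives the result.
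\end{proof}

\subsection{Gaussian approximation of the product L\'evy area}

\begin{lemma}\label{lem:coupling}
Let $\Xi:\ch_d\times\ch_d\to\ch_d^m$ be bilinear, each component being an integral of deterministic monomials against a measure of total variation at most $1$. Let $K$ be an antisymmetric kernel of finite rank, and let $h>0$. The laws of $\Xi[W(K)]$ and $\Xi[\bb_h]$ admit a coupling, depending measurably on $\Xi$, under which
\[
\Xi[W(K)]-\Xi[\bb_h]=O\Big(|K|^{1/2}|K|_\op^{1/2}+\big||K|-\si\sqrt h\big|\Big).
\]
\end{lemma}

\begin{proof}
Write $K=\sum_l\kappa_l(f_l\otimes f'_l-f'_l\otimes f_l)$ with an orthonormal family $(f_l,f'_l)$. Then
\[
\Xi[W(K)]=\sum_l\kappa_l\,T_{W(f'_l)}\big(W(f_l)\big),\qquad T_\eta(\xi)=\Xi[\xi,\eta]-\Xi[\eta,\xi].
\]
Given the matrices $W(f'_l)$, this is a centered Gaussian vector with covariance operator
\[
\mathcal C=\sum_l\kappa_l^2\,T_{W(f'_l)}T_{W(f'_l)}^* .
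\]
Each of the $m^2$ blocks of $T_\eta T_\eta^*$ is an integral of maps $\xi\mapsto\mm[\eta,\eta,\xi]$. Lemma \ref{lem:chaos}$(i)$, applied to the kernel $\sum\kappa_l^2f'_l\otimes f'_l$, gives
\[
\|\mathcal C-\E\mathcal C\|_*=O\Big(\big(\textstyle\sum_l\kappa_l^4\big)^{1/2}\Big)=O\big(|K||K|_\op\big).
\]

Let $\Sigma$ be the covariance operator of $\si^{-1}\Xi[\bb_1]$. By \eqref{bnorm}, $\|\Sigma\|_*\le C$. The coordinates $W(K)^{ij}$, $i<j$, are uncorrelated with variance $|K|^2$, so $\E\mathcal C=|K|^2\Sigma$. Let $\Gamma$ be a standard Gaussian vector of $\ch_d^m$, independent of $\mathcal C$. The two laws are those of $\mathcal C^{1/2}\Gamma$ and $\si\sqrt h\,\Sigma^{1/2}\Gamma$. The square root of positive operators is $\frac12$-H\"older in norm, so
\[
\big\|\mathcal C^{1/2}-\si\sqrt h\,\Sigma^{1/2}\big\|_*\le\|\mathcal C-\E\mathcal C\|_*^{1/2}+C\big||K|-\si\sqrt h\big| .
\]
Lemma \ref{lem:bg}, applied conditionally on $\mathcal C$ to a constant integrand, concludes.
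\end{proof}

\subsection{Convergence of the differential equations}

Write $Y=Y^{(d,n)}$. We first show that the Taylor expansion of order four is accurate at every dyadic scale.

\begin{lemma}\label{lem:taylor}
For every dyadic interval $[s,t]$ of length $h$,
\[
R_{st}:=\der Y_{st}-\sum_{k=1}^4V_k(Y_s)[\bx^k_{st}]=O(h^{5/4}).
\]
\end{lemma}

\begin{proof}
If $h=2^{-n}$, the driver is linear on $[s,t]$. Taylor's formula gives $\|R_{st}\|\le C\|\al\,\der X_{st}\|^5$, and \eqref{small} applies.

Otherwise, let $u$ be the midpoint, and set
\[
\zeta_k=V_k(Y_s)[\bx^k_{su}],\qquad\zeta=\zeta_1+\dots+\zeta_4,\qquad\phi_k(y)=V_k(y)[\bx^k_{ut}] .
\]
By \eqref{rough}, $\zeta_k=O(h^{k/4})$. Also by \eqref{rough}, $\phi_k$ and each of its derivatives are $O(h^{k/4})$ when evaluated at an $\cf_u$-measurable point of $\ch_d^m$, in $\cf_u$-measurable directions of norm at most $1$. Since $Y_u=Y_s+\zeta+R_{su}$, Chen's identity gives
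\[
R_{st}=R_{su}+R_{ut}+\Delta+\Delta',
\]
where
\[
\Delta=\sum_{k=1}^4\big(\phi_k(Y_u)-\phi_k(Y_u-R_{su})\big),\qquad
\Delta'=\sum_{k=1}^4\Big(\phi_k(Y_s+\zeta)-\sum_{j=0}^{4-k}(\cl_{\bx^j_{su}}\phi_k)(Y_s)\Big).
\]

For any smooth $\phi$ and $1\le j\le4$,
\[
(\cl_{\bx^j_{su}}\phi)(Y_s)=\sum_{l\ge1}\frac1{l!}\sum_{k_1+\dots+k_l=j}D^l\phi(Y_s)[\zeta_{k_1},\dots,\zeta_{k_l}].
\]
Indeed, if the driver on $[s,u]$ is multiplied by a real parameter $\lambda$, both sides are the coefficient of $\lambda^j$ in the Taylor expansion of $\phi(Y_u)$ at $\lambda=0$. Expand $\phi_k(Y_s+\zeta)$ to order $4-k$, with integral remainder. All the terms left in $\Delta'$ then have total order at least $5$, so $\Delta'=O(h^{5/4})$.

We have two bounds on $\Delta$. First, $\Delta=O(h^{1/4})$. Second, $\|\Delta\|\le\Theta\|R_{su}\|$, where
\[
\Theta=\sum_k\int_0^1\big\|D\phi_k(Y_u-\tau R_{su})\big[R_{su}/\|R_{su}\|\big]\big\|\,\dd\tau=O(h^{1/4})
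\]
(and $\Theta=0$ if $R_{su}=0$). The event $\{\Theta>h^{1/8}\}$ has probability at most $C_qh^q$ for every $q$. Using the first bound on this event and the second one outside it, we get $\|\Delta\|\le h^{1/8}\|R_{su}\|+O(h^{5/4})$.

Fix $p$, and let $r_j$ be the largest value of $(\E\|R_{st}\|^p)^{1/p}$ over dyadic intervals of length $2^{-j}$. We have shown that
\[
2^jr_j\le(1+2^{-j/8})\,2^{j+1}r_{j+1}+C2^{-j/4}\quad(j<n),\qquad2^nr_n\le C2^{-n/4}.
\]
Since $\prod_j(1+2^{-j/8})<\infty$, it follows that $2^jr_j\le C2^{-j/4}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:eq}]
Choose a dyadic $h\in[2^{-n},1]$ within a factor $2$ of $\al^{5/6}$. Put $t_i=ih$, and $\hat Y_t=Y_{t_i}$ for $t\in[t_i,t_{i+1})$. By Lemma \ref{lem:taylor} and \eqref{rough}, the increment of $Y$ over a dyadic interval of length $2^{-j}$ is $O(2^{-j/4})$. The oscillation of $Y$ inside a cell is $O(2^{-n/4})$. Dyadic chaining gives
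\begin{equation}\label{osc}
\sup_{t\le1}\|Y_t-\hat Y_t\|=O(h^{1/5}).
\end{equation}
By Lemma \ref{lem:taylor} and \eqref{levels},
\begin{equation}\label{step}
\der Y_{t_it_{i+1}}=V_2(Y_{t_i})[W(K_{t_it_{i+1}})]+h\,b_d(Y_{t_i})+\cm(h)+O(h^{5/4}+\al).
\end{equation}

We construct $\bb$ block by block. Fix $y\in\ch_d^m$. By Lemma \ref{lem:coupling}, \eqref{kernel} and disintegration, the increment paths of $W$ and $\bb$ on $[t_i,t_{i+1}]$ have a coupling, measurable in $y$, such that
\begin{equation}\label{block}
V_2(y)[W(K_{t_it_{i+1}})]-V_2(y)[\der\bb_{t_it_{i+1}}]=O(\al).
\end{equation}
Take $y=Y_{t_i}$. Using fresh randomness, sample the $i$-th piece of $\bb$ from its conditional law, under this coupling, given the $i$-th piece of $W$.

Let $\mathcal G_i$ be generated by $\cf_{t_i}$ and $(\bb_r)_{r\le t_i}$. The $i$-th piece of $W$ is independent of $\mathcal G_i$, and $Y_{t_i}$ is $\mathcal G_i$-measurable. Hence the $i$-th piece of $\bb$ has the required law and is independent of $\mathcal G_i$, and \eqref{block} holds with $y=Y_{t_i}$. It follows that $\bb$ is a Brownian motion for the filtration equal to $\mathcal G_i\vee\sigma(\bb_r,r\le t)$ at times $t\in[t_i,t_{i+1})$. The process $\hat Y$ is adapted to this filtration.

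Sum \eqref{step} over the blocks. The terms $\cm(h)$ are functions of $W$ alone, and their partial sums are $O(h^{1/2})$ by \eqref{mart}. Using \eqref{block}, and Lemma \ref{lem:bg} for the last incomplete block, we obtain
\[
\hat Y_t=y^{(d)}+\int_0^tV_2(\hat Y_r)[\dd\bb_r]+\int_0^tb_d(\hat Y_r)\dd r+\mathcal E_t,\qquad\sup_t\|\mathcal E_t\|=O(h^{1/4}+\al/h).
\]
Let $Z$ solve \eqref{sde} with this $\bb$. By \eqref{bnorm}, $\|V_2(y)-V_2(y')\|_*\le C\|y-y'\|$. By \eqref{EBB}, $\|b_d(y)-b_d(y')\|\le C\|y-y'\|$. For $p\ge2$, Lemma \ref{lem:bg} then shows that $e(t)=\E[\sup_{r\le t}\|\hat Y_r-Z_r\|^p]^{2/p}$ satisfies
\[
e(t)\le C(h^{1/4}+\al/h)^2+C\int_0^te(r)\dd r .
\]
Gronwall's lemma and \eqref{osc} give $\sup_t\|Y_t-Z_t\|=O(h^{1/5}+\al/h)=O(\al^{1/6})$.
\end{proof}

\subsection{Convergence of the integrals}

Here the driver is not damped, and the limiting noise must be made independent of it.

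\begin{proof}[Proof of Theorem \ref{thm:int}]
Put $\Psi(y)[\xi]=P(y)\xi Q(y)$ and $I=I^{(d,n)}$. For dyadic $[s,t]$ of length $h$, Taylor's formula gives the finite sum
\[
\der I_{st}=\al^2\sum_{k\ge1}\frac1{(k-1)!}\,D^{k-1}\Psi(X_s)\big[J^k_{st}(X^{(d,n)})\big].
\]
Each $D^{k-1}\Psi(X_s)$ is a sum of $\cf_s$-measurable monomials, with weights bounded by a polynomial in $\|X_s\|$. Since $\al^2J^2_{st}(X^{(d,n)})=\bx^2_{st}$, Proposition \ref{prop:iter} gives $\der I_{st}=O(h^H)$ and
\begin{equation}\label{stepI}
\der I_{st}=D\Psi(X_s)[W(K_{st})]+\cm(h^{\frac12+H})+O(\al).
\end{equation}
Choose a dyadic $h$ within a factor $2$ of $\al^{1/2}$, and put $t_i=ih$. By chaining, the largest oscillation of $I$, or of $X$, over the blocks $[t_i,t_{i+1}]$ is $O(h^{H/2})$.

Restrict to $[t_i,t_{i+1}]$ the Mandelbrot--Van Ness kernels of the variables $X_{t_l}$, $1\le l\le1/h$. Let $\mathsf p_i$ be the projection of $L^2(t_i,t_{i+1})$ on the orthogonal complement of these $1/h$ functions, and set $K_i=\mathsf p_iK_{t_it_{i+1}}\mathsf p_i$. By \eqref{kernel},
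\[
|K_i-K_{t_it_{i+1}}|\le2h^{-1/2}|K_{t_it_{i+1}}|_\op\le C\al,\qquad|K_i|_\op\le C\al^2 .
\]
By Lemma \ref{lem:chaos}$(ii)$, we may therefore replace $K_{t_it_{i+1}}$ by $K_i$ in \eqref{stepI}.

The tensors $W(K_i)$ are independent of each other and of the family $(X_{t_l})_l$. Condition on this family, and apply Lemma \ref{lem:coupling} on each block to the pair formed by the real and imaginary parts of $D\Psi(X_{t_i})$, suitably normalized. This produces a process $\bb$, independent of $(X_{t_l})_l$, with an error $O(\al)$ per block. With \eqref{mart}, we get
\[
\max_l\Big\|I_{t_l}-\sum_{i<l}D\Psi(X_{t_i})[\der\bb_{t_it_{i+1}}]\Big\|=O(h^H+\al/h).
\]

Sample $X'$ from the conditional law of $X$ given $(X_{t_l})_l$, using fresh randomness. Then $X'$ is an HfBm independent of $\bb$, and $\sup_t\|X_t-X'_t\|=O(h^{H/2})$. Put $I'_t=\int_0^tD\Psi(X'_u)[\dd\bb_u]$. We have
\[
D\Psi(y)[\xi_1,\xi_2]=\big(DP(y)[\xi_1]\big)\,\xi_2\,Q(y)+P(y)\,\xi_2\,\big(DQ(y)[\xi_1]\big),
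\]
so the antisymmetry of $\bb$ shows that $I'$ is given by \eqref{limint}. By \eqref{bnorm} and Lemma \ref{lem:bg}, $I'$ is uniformly within $O(h^H)$ of the Riemann sums above. The total error is $O(h^{H/2}+\al/h)=O(\al^{H/4})$.
\end{proof}

\section{From the Hermitian to the non-commutative limit}\label{sec:free}

All non-commutative probability spaces $(\ca,\vp)$ below are von Neumann algebras with separable predual and a faithful normal tracial state.

\begin{definition}
Tuples $A^{(d)}$ of random $(d\times d)$ matrices \emph{converge strongly} to a tuple $a$ of $\ca$ if, for every non-commutative $*$-polynomial $\Pi$,
\[
\tr\Pi(A^{(d)})\to\vp(\Pi(a))\quad\text{and}\quad\|\Pi(A^{(d)})\|\to\|\Pi(a)\|\qquad\text{in probability.}
\]
The same definition, with $\vp$ in place of $\tr$, applies to sequences in $\ca$. Processes converge strongly if their values at any finite set of times do.
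\end{definition}

We use Male's theorem \cite[Theorem 1.6]{M}. If $A^{(d)}$ converges strongly to $a$, and $\Gamma_1,\dots,\Gamma_q$ are independent GUE matrices, independent of $A^{(d)}$, then $(A^{(d)},\Gamma_1,\dots,\Gamma_q)$ converges strongly to $(a,s_1,\dots,s_q)$. Here the $s_j$ are free standard semicircular variables, free from $a$. The theorem is stated for almost sure convergence, and the version in probability follows by passing to subsequences.

\subsection{A free Brownian motion indexed by its own algebra}

Let $\ca_0$ contain a self-adjoint $m$-tuple $y^{(\infty)}$ and, free from it, the process $X^{(\infty)}$. Let $(\cs_t(v))_{t\ge0,\,v\in\ell^2}$ be a centered semicircular family, free from $\ca_0$, with covariance $(s\wedge t)\langle v,v'\rangle$. Let $\ca_t$ be generated by $\ca_0$ and the $\cs_r(v)$ with $r\le t$, and put $\ca=\ca_1$. The self-adjoint part of $L^2(\ca,\vp)$ is separable, so it admits a linear isometry $\jmath$ into the real space $\ell^2$. We fix one.

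\begin{definition}
For self-adjoint $U\in\ca$, set $\bb^{(\infty)}_t[U]=\imath\si\,\cs_t(\jmath U)$, and extend this definition by complex linearity.
\end{definition}

Thus $\bb^{(\infty)}_t[U]^*=-\bb^{(\infty)}_t[U^*]$, as for finite $d$. If $U_1,\dots,U_q$ are self-adjoint and orthonormal, the processes $(\imath\si)^{-1}\bb^{(\infty)}[U_j]$ are freely independent free Brownian motions.

For adapted step processes $A,U,C$, the integral $\int A_r\,\dd\bb^{(\infty)}_r[U_r]\,C_r$ is a finite sum. Suppose that $U$ is self-adjoint with $\vp(U_r^2)=1$. Then $\int_0^t\dd\cs_r(\jmath U_r)$ is an $(\ca_t)$-free Brownian motion. For any such motion $\cs$, the inequality of Biane and Speicher \cite[Theorem 3.2.1]{BS} states that $\|\int A\,\dd\cs\,C\|\le2\sqrt2(\int\|A\|^2\|C\|^2\dd r)^{1/2}$. Splitting a general $U$ into real and imaginary parts, we obtain
\begin{equation}\label{freebg}
\Big\|\int_0^tA_r\,\dd\bb^{(\infty)}_r[U_r]\,C_r\Big\|\le4\sqrt2\,\si\Big(\int_0^t\|A_r\|^2\|U_r\|^2\|C_r\|^2\dd r\Big)^{1/2}.
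\end{equation}
By trilinearity, the integral extends to norm-continuous adapted processes. In particular, \eqref{limint} defines a process $I^{(\infty)}$.

We now interpret \eqref{sde} for $d=\infty$. The noise term $V_2(y)[\dd\bb^{(\infty)}]$ is defined by the rules that hold for finite $d$:
\[
u_0\xi_1u_1\xi_2u_2\mapsto u_0\,\dd\bb^{(\infty)}[u_1]\,u_2,\qquad u_0\xi_2u_1\xi_1u_2\mapsto-u_0\,\dd\bb^{(\infty)}[u_1]\,u_2 .
\]
For the drift, \eqref{EBB} and \eqref{magic} show that $b_d$ is an integral of terms of three kinds:
\begin{align*}
\textstyle\sum_{i,j}u_0e_iu_1e_iu_2e_ju_3e_ju_4&=\tr(u_1)\tr(u_3)\,u_0u_2u_4,\\
\textstyle\sum_{i,j}u_0e_iu_1e_ju_2e_ju_3e_iu_4&=\tr(u_2)\tr(u_1u_3)\,u_0u_4,\\
\textstyle\sum_{i,j}u_0e_iu_1e_ju_2e_iu_3e_ju_4&=d^{-2}\,u_0u_3u_2u_1u_4 .
\end{align*}
Define $b_\infty$ by dropping the terms of the third kind and replacing $\tr$ by $\vp$. Both coefficients preserve self-adjointness, and both are bounded and Lipschitz in operator norm. By \eqref{freebg} and Picard iteration, the equation
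\begin{equation}\label{freesde}
\dd Z^{(\infty)}_t=V_2(Z^{(\infty)}_t)[\dd\bb^{(\infty)}_t]+b_\infty(Z^{(\infty)}_t)\,\dd t,\qquad Z^{(\infty)}_0=y^{(\infty)},
\end{equation}
has a unique norm-continuous, adapted, self-adjoint solution on $[0,1]$.

\subsection{Strong convergence}

\begin{theorem}\label{thm:free}
Let $0<H\le\frac14$, let $V$ be an admissible vector field and let $P,Q$ be polynomials. Assume that the deterministic tuples $y^{(d)}\in\ch_d^m$ converge strongly to $y^{(\infty)}$.

\noindent$(i)$ For every sequence $n_d\to\infty$, we have, strongly as $d\to\infty$,
\[
Y^{(d,n_d)}\to Z^{(\infty)}\qquad\text{and}\qquad\big(X^{(d)},I^{(d,n_d)}\big)\to\big(X^{(\infty)},I^{(\infty)}\big).
\]
$(ii)$ For the non-commutative fractional Brownian motion, we have, strongly as $n\to\infty$,
\[
Y^{(\infty,n)}\to Z^{(\infty)}\qquad\text{and}\qquad\big(X^{(\infty)},I^{(\infty,n)}\big)\to\big(X^{(\infty)},I^{(\infty)}\big).
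\]
\end{theorem}

In particular, the laws of these limits do not depend on $\jmath$. In view of Section \ref{sec:finite}, the main remaining point is to identify one increment of the noise.

\begin{lemma}\label{lem:onestep}
Let $s<t$. Suppose that $A^{(d)}$ is independent of $\der\bb^{(d)}_{st}$ and converges strongly to a tuple $a$ of $\ca_s$. For any $*$-polynomials $\Pi_1,\dots,\Pi_q$, the tuple $\big(A^{(d)},(\der\bb^{(d)}_{st}[\Pi_j(A^{(d)})])_j\big)$ converges strongly to $\big(a,(\der\bb^{(\infty)}_{st}[\Pi_j(a)])_j\big)$.
\end{lemma}

\begin{proof}
By \eqref{bnorm} and Lemma \ref{lem:bg}, a function of $A^{(d)}$ that tends to $0$ in norm, in probability, has the same property after applying $\der\bb_{st}$. By linearity, we may thus assume that the $\Pi_j$ are self-adjoint and that the $\Pi_j(a)$ are orthonormal. By Gram--Schmidt, we may then replace the $\Pi_j(A^{(d)})$ by Hermitian matrices $U_j$ with $\tr(U_jU_k)=\delta_{jk}$ and with norms bounded in probability.

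Condition on $A^{(d)}$, and put $G_j=(\imath\si\sqrt{t-s})^{-1}\der\bb_{st}[U_j]\in\ch_d$. These matrices are jointly Gaussian. For $B,B'\in\ch_d$, \eqref{magic} gives
\[
\E\langle G_j,B\rangle\langle G_k,B'\rangle=\delta_{jk}\langle B,B'\rangle-\langle B,U_k/d\rangle\langle B',U_j/d\rangle .
\]
The vectors $U_k/d$ are orthonormal in $\ch_d$. The projections of the $G_j$ on their orthogonal complement are therefore independent standard Gaussian vectors, and the remaining coordinates have variance at most $1$. Replace these coordinates by fresh standard Gaussian variables. We obtain independent GUE matrices $\Gamma_j$, independent of $A^{(d)}$, such that conditionally $G_j-\Gamma_j=O(d^{-1}\max_k\|U_k\|)$.

Male's theorem now applies. The limit has the required law, because the variables $(t-s)^{-1/2}\der\cs_{st}(\jmath\,\Pi_j(a))$ are free standard semicircular variables, free from $\ca_s$.
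\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:free}]
We first show that $Z^{(d)}\to Z^{(\infty)}$ strongly. Consider the Euler schemes of mesh $h$ for \eqref{sde} and \eqref{freesde}. By Gronwall's lemma, combined with Lemma \ref{lem:bg} or with \eqref{freebg}, their error at any fixed time is $O(h^{1/2})$ in operator norm, uniformly in $d\le\infty$. It thus suffices to prove strong convergence of the schemes for fixed $h$.

We do so by induction on the number of steps. On a ball $\{\|y\|\le r\}$, the measures that define the coefficients can be replaced by finitely supported measures, and the words by polynomials. The resulting error in one step is arbitrarily small, uniformly in $d\le\infty$, by \eqref{bnorm}, Lemma \ref{lem:bg} and \eqref{freebg}. The drift converges by the three formulas preceding \eqref{freesde}. The noise term converges jointly with all previous steps by Lemma \ref{lem:onestep}. This completes the induction.

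Similarly, $I^{(d)}$ is within $O(h^H)$ of its Riemann sums, uniformly in $d\le\infty$. The values of $X^{(d)}$ at finitely many times are linear combinations of independent GUE matrices, so they converge strongly. Applying Lemma \ref{lem:onestep} on successive blocks gives $(X^{(d)},I^{(d)})\to(X^{(\infty)},I^{(\infty)})$. Assertion $(i)$ now follows from Theorems \ref{thm:eq} and \ref{thm:int}.

For $(ii)$, fix $n$. By Picard iteration, $Y^{(d,n)}_t$ is a limit of non-commutative polynomials in $y^{(d)}$ and the $2^n$ increments of $X^{(d)}$, uniformly on bounded sets and uniformly in $d\le\infty$. Hence $Y^{(d,n)}\to Y^{(\infty,n)}$ strongly. Let $\Pi$ be a polynomial in the values at finitely many times. Theorem \ref{thm:eq} gives
\[
\E\|\Pi(Y^{(d,n)})-\Pi(Z^{(d)})\|\le C_\Pi\,\al_n^{1/6},
\]
where $C_\Pi$ may also depend on $\sup_d\|y^{(d)}\|$. Letting $d\to\infty$ and using Fatou's lemma, we get
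\[
\big|\,\|\Pi(Y^{(\infty,n)})\|-\|\Pi(Z^{(\infty)})\|\,\big|+\big|\vp(\Pi(Y^{(\infty,n)}))-\vp(\Pi(Z^{(\infty)}))\big|\le2C_\Pi\,\al_n^{1/6}.
\]
The integrals are treated in the same way, using Theorem \ref{thm:int}.
\end{proof}

\subsection{About the spectrum in the one-matrix case}

Let $m=1$, and let $p_a$ be the spectral projection of $y\in\ch_d$ for the eigenvalue $a$. Then $V(y)[\xi]=\sum_{a,b}F(a,b)\,p_a\xi p_b$, where the \emph{symbol} $F$ is the Fourier transform of the measure that defines $V$. It satisfies $F(b,a)=\overline{F(a,b)}$. Differentiating in $y$ gives
\begin{equation}\label{G}
\begin{gathered}
V_2(y)[\bb]=\sum_{a,b,c}G(a,b,c)\,p_a\,\bb[p_b]\,p_c,\\
G(a,b,c)=F(a,b)\frac{F(a,c)-F(b,c)}{a-b}-F(b,c)\frac{F(a,b)-F(a,c)}{b-c}.
\end{gathered}
\end{equation}
Difference quotients are extended to the diagonal by continuity. For real $\phi\in C_c^\infty(\R)$, put
\[
\psi(a)=\phi'(a)F(a,a),\qquad\kappa_\phi(a,b)=\frac{\psi(a)-\psi(b)}{a-b}\,\im F(a,b).
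\]

\begin{proposition}\label{prop:spec}
Let $m=1$, $0<H\le\frac14$, and let $V$ be admissible.

\noindent$(i)$ If $F$ is real, the spectrum of $Z^{(d)}_t$ is constant in $t$. Consequently, the ordered eigenvalues satisfy, uniformly in $d$,
\[
\sup_{t\le1}\max_{k\le d}\big|\lambda_k(Y^{(d,n)}_t)-\lambda_k(y^{(d)})\big|=O(\al_n^{1/6}).
\]
$(ii)$ Under the assumptions of Theorem \ref{thm:free}, the law $\mu_t$ of $Z^{(\infty)}_t$ satisfies
\[
\frac{\dd}{\dd t}\int\phi\,\dd\mu_t=\si^2\iiint\frac{\kappa_\phi(a,b)-\kappa_\phi(c,b)}{a-c}\,\im G(a,b,c)\;\mu_t(\dd a)\mu_t(\dd b)\mu_t(\dd c).
\]
\end{proposition}

\begin{proof}
Let $\Phi(y)=\tr\phi(y)$ and $\bb=\bb_1$. Then $\cl_\eta\Phi=\tr(\psi(y)\eta)$, and
\[
\cl_\xi\cl_\eta\Phi=\sum_{a,b}\frac{\psi(a)-\psi(b)}{a-b}\,F(a,b)\,\tr(p_a\xi p_b\eta).
\]
The bilinear form $\tr(U\,\bb[U'])$ is antisymmetric. Hence
\[
\cl_\bb\Phi=\imath\sum_{a,b}\kappa_\phi(a,b)\,\tr(p_a\,\bb[p_b]).
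\]
If $F$ is real, this vanishes, so $\Phi(Z^{(d)}_t)$ is constant by the Stratonovich chain rule. Theorem \ref{thm:eq} and Weyl's inequality give $(i)$.

For $(ii)$, differentiate once more, in the direction \eqref{G}. Both $\kappa_\phi$ and the bilinear form are antisymmetric, so the two variables contribute equally:
\[
\cl_\bb\cl_\bb\Phi=2\imath\sum_{a,b,b',c}\frac{\kappa_\phi(a,b)-\kappa_\phi(c,b)}{a-c}\,G(a,b',c)\,\tr\big(p_a\,\bb[p_{b'}]\,p_c\,\bb[p_b]\big).
\]
By \eqref{magic}, $\E\big[\bb[U]A\,\bb[U']\big]=\si^2\big(d^{-2}U'AU-\tr(A)\tr(UU')\big)$. The generator $\frac12\E\,\cl_\bb\cl_\bb\Phi(y)$ is real. It therefore equals the triple integral in $(ii)$, taken against the empirical spectral measure of $y$, up to an error at most $Cd^{-2}$. Apply Dynkin's formula to $Z^{(d)}$ and let $d\to\infty$, using the convergence $Z^{(d)}\to Z^{(\infty)}$ proved above.
\end{proof}

\begin{remark}
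An isospectral limit need not be constant. Take $F(a,b)=f(a)+f(b)$, with $f\in C_c^\infty(\R)$ real and equal to the identity near the initial spectrum. Then $G(a,b,c)=a-c$ on the spectrum, and the limit equation is $\dd Z=[Z,\circ\dd\bb[1]]$. For $d=\infty$, this is conjugation by a free unitary Brownian motion, that is, Voiculescu's liberation process \cite{V} run at speed $\si^2$.

For $V(y)[\xi]=f(y)\xi f(y)$ with $f$ real, one finds $G(a,b,c)=(a-c)f(a)f(b)f(c)\,f[a,b,c]$, where $f[a,b,c]$ is the second divided difference. This depends in general on the middle variable $b$. The limit then involves the noises $\bb[U]$ for non-scalar $U$, so that the product L\'evy area is needed, and not only the simplified area $\int\der X\,\dd X$.
\end{remark}

\begin{remark}
We make no claim that the exponents $\frac16$ and $\frac H4$ are optimal. The results concern the dyadic linear interpolation used in \cite{D,DS2}, and the constant $\si$ is computed for that approximation.
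\end{remark}

\end{document}
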